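# A SMOOTH REFORMULATION OF COMPLEMENTARITY PROBLEMS ON WHICH AN INTERIOR-POINT NEWTON METHOD CONVERGES R-QUADRATICALLY TO DEGENERATE STRONGLY REGULAR SOLUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard smooth reformulation of a complementarity problem as a box constrained system of equations is singular at degenerate solutions, and Newton's method then converges only linearly in general. We replace each complementarity condition by two bilinear equations with one auxiliary variable in $[0,1]$ and apply the interior-point trust-region method of Kanzow and Klug. The new system is still singular. Nevertheless, for data with locally Lipschitz derivatives and the usual parameter values, the unmodified method converges locally to every strongly regular solution R-quadratically, and Q-quadratically up to a logarithmic factor. For uniform $P$-functions, the convergence is global. The same rate is obtained from a set of nearby starting points of density one under a weaker sign condition, which holds at every vertex of the solution set of a monotone linear complementarity problem. After a logarithmic change of the stepsize rule, one nonsingular complementary basis suffices for this last result.

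**Key Words.** Complementarity problems, degenerate solutions, smooth reformulation, box constraints, interior-point method, Newton's method.

## 1 Introduction

This paper deals with the complementarity system
$$E(x,y,v)=0,\qquad x\ge0,\quad y\ge0,\quad x^Ty=0,\quad v\in V,\tag{1}$$
where $x,y\in\mathbb R^n$, the set $V\subseteq\mathbb R^\ell$ is a box with nonempty interior, and $E$ is a smooth mapping with values in $\mathbb R^{n+\ell}$. The format covers Karush-Kuhn-Tucker systems as well as equations built from smooth functions and absolute values. For $\ell=0$ and $E(x,y)=G(x)-y$, it is the nonlinear complementarity problem
$$x\ge0,\qquad G(x)\ge0,\qquad x^TG(x)=0.\tag{2}$$
A solution is called *degenerate* if $x_i=y_i=0$ for some $i$.

Kanzow and Klug [13], extending work of Bellavia et al. [1], proposed an interior-point trust-region method for box constrained equations. They applied it to (2) by means of the smooth system
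$$G(x)-y=0,\qquad x_iy_i=0\quad(i=1,\dots,n),\qquad x,y\ge0.\tag{3}$$
At a degenerate solution the Jacobian of (3) is singular, and they recover fast convergence by passing to a semismooth reformulation, see [13, Tables 3 and 4]. However, their Newton step already contains a nonsmooth operation, namely the projection onto the box. We therefore ask whether the equations need to be nonsmooth at all. Is there a *smooth* reformulation which has good global properties and on which the *same* method converges with order two at degenerate solutions?

The literature points to a negative answer. For the usual smooth reformulations, the theory of singular equations yields linear convergence from starlike sets of starting points under 2-regularity assumptions [9, 10, 11, 18]. Overrelaxation improves this to fast linear convergence [18]. A large class of interior-point methods cannot converge superlinearly without strict complementarity [16]. Superlinear rates have been obtained by changing the method. One may identify the degenerate indices and switch to a regular system [5, 12], use higher derivatives of a path [21], or solve constrained subproblems for a piecewise smooth reformulation [8].

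We show that the answer is nevertheless positive. With $u:=(x,y,v)$ and $z:=(u,w)$, our reformulation is
$$F(z):=\begin{pmatrix}E(u)\\ (w_ix_i)_{i=1}^n\\ ((1-w_i)y_i)_{i=1}^n\end{pmatrix}=0,\qquad z\in\Omega:=\mathbb R^n_+\times\mathbb R^n_+\times V\times[0,1]^n.\tag{4}$$
By convergence with order two we mean convergence that is R-quadratic, and Q-quadratic up to a logarithmic factor. The local results depend on the determinants of the complementary bases at the solution, which are defined in Section 4.

- If all these determinants have the same strict sign (strong regularity), the method of [13] with its usual parameters converges with order two from every nearby interior point (Theorem 4.4). For (2) with a uniform $P$-function, it does so from every interior point (Corollary 4.5).
- If they are not all zero and no two have opposite signs, it converges with order two from a set of density one (Theorem 4.7). This covers certain nonisolated solutions, at which no semismooth reformulation satisfies the nonsingularity assumption of [13].
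- If just one of them is nonzero, the latter conclusion holds after a logarithm is inserted into the stepsize rule (Theorem 4.8).

Locally, each iteration solves one linear system, without regularization or identification of indices. We know of no earlier smooth reformulation for which a general-purpose Newton method has these global and local properties.

Auxiliary variables of this kind are not new. Mangasarian [15] used such weights to write a linear complementarity problem as a bilinear program, and related liftings appear in [2, 20]. Chan et al. [3] improved Newton's method for total variation problems by introducing a bounded auxiliary variable that is kept strictly feasible. Our contribution is the analysis of the Newton iteration for (4) at its singular solutions.

Section 2 describes the method and explains why singularity cannot be avoided. Sections 3 and 4 treat global and local convergence, Section 5 gives examples, and Section 6 contains some final remarks.

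Throughout, $\|\cdot\|$ is the Euclidean norm or the associated matrix norm, and $P_\Omega$ is the projection onto $\Omega$. Index sets used as subscripts select subvectors and submatrices. A square matrix is a $P$-matrix ($P_0$-matrix) if its principal minors are positive (nonnegative). Standard facts about these classes can be found in [4].

## 2 Description of the Method

The following assumption is in force in the whole paper.

**(A)** The mapping $E$ has a locally Lipschitz Jacobian on an open set containing $\mathbb R^n_+\times\mathbb R^n_+\times V$.

Clearly, $u$ solves (1) if and only if $(u,w)$ solves (4) for some $w$. Here $w_i=0$ if $x_i>0$, and $w_i=1$ if $y_i>0$, whereas $w_i\in[0,1]$ is arbitrary for a degenerate index. We will also use the inequality
$$0\le\min\{x_i,y_i\}\le w_ix_i+(1-w_i)y_i\le2\|F(z)\|\qquad\forall z\in\Omega.\tag{5}$$

Let $f:=\frac12\|F\|^2$, let $\underline z_i,\overline z_i$ be the bounds defining $\Omega$, and fix $c_D>0$. The minimum-scaling of [13] is the diagonal matrix $D(z)$ with entries
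$$\min\big\{z_i-\underline z_i+c_D\max\{0,-[\nabla f(z)]_i\},\ \overline z_i-z_i+c_D\max\{0,[\nabla f(z)]_i\}\big\},$$
except that the entry is $1$ for a free variable. It is continuous, and $D(z)^{1/2}\nabla f(z)=0$ holds exactly at the stationary points of $f$ on $\Omega$. With $D_k:=D(z^k)$ and zero tolerance, the method of Kanzow and Klug reads as follows.

**Algorithm 2.1** ([13, Algorithm 2.1])

(S.0) Select $z^0\in\operatorname{int}\Omega$, $\Delta_0>0$, $\eta,\sigma,\theta\in(0,1)$, $0<\rho_1<\rho_2<1$ and $0<\omega_1<1<\omega_2$. Carry out the following steps for $k=0,1,\dots$

(S.1) Stop if $\nabla f(z^k)=0$.

(S.2) If $F'(z^k)$ is singular, go to (S.3). Otherwise compute
$$\hat z^k:=z^k-F'(z^k)^{-1}F(z^k),\qquad s^k:=P_\Omega(\hat z^k)-z^k,\qquad z^k_+:=z^k+(1-\delta_k)s^k,$$
where
$$\delta_k:=\min\{1-\sigma,\|s^k\|\}.\tag{6}$$
If
$$\|F(z^k_+)\|\le\eta\|F(z^k)\|,\tag{7}$$
put $z^{k+1}:=z^k_+$, $\Delta_{k+1}:=\omega_2\Delta_k$, and skip (S.3) and (S.4).

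(S.3) Let $\psi_k(p):=\frac12\|F(z^k)+F'(z^k)p\|^2$. Find $p^k$ with $z^k+p^k\in\operatorname{int}\Omega$ and $\|D_k^{-1/2}p^k\|\le\Delta_k$ such that $\psi_k(p^k)\le\psi_k(p)$ for all $p=-\tau D_k\nabla f(z^k)$, $\tau\ge0$, that satisfy $z^k+p/\theta\in\Omega$ and $\|D_k^{-1/2}p\|\le\Delta_k$.

(S.4) Let $R_k:=(f(z^k)-f(z^k+p^k))/(f(z^k)-\psi_k(p^k))$. Put $z^{k+1}:=z^k+p^k$ if $R_k\ge\rho_1$, and $z^{k+1}:=z^k$ otherwise. Let $\Delta_{k+1}$ be $\omega_1\Delta_k$, $\Delta_k$ or $\omega_2\Delta_k$ according as $R_k<\rho_1$, $\rho_1\le R_k<\rho_2$ or $R_k\ge\rho_2$.

The iterates lie in $\operatorname{int}\Omega$, and $\{f(z^k)\}$ is nonincreasing. Since $F$ has no zeros in $\operatorname{int}\Omega$, the method cannot stop at an iterate with nonsingular Jacobian.

In order to describe the Newton point $\hat z=(\hat u,\hat w)$ belonging to $z\in\operatorname{int}\Omega$, we define
$$t_i(z):=\frac{w_iy_i}{w_iy_i+(1-w_i)x_i}\in(0,1),\qquad J(u,t):=\begin{pmatrix}E_x(u)&E_y(u)&E_v(u)\\ T&I-T&0\end{pmatrix},\tag{8}$$
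where $T:=\operatorname{diag}(t)$.

**Lemma 2.2** *Let $z\in\operatorname{int}\Omega$ and $t:=t(z)$. Then $F'(z)$ is nonsingular if and only if $J(u,t)$ is nonsingular. In this case, for all $i$,*
$$E(u)+E'(u)(\hat u-u)=0,\qquad t_i\hat x_i+(1-t_i)\hat y_i=0,\tag{9}$$
$$\hat w_i-w_i=-w_i\frac{\hat x_i}{x_i}=(1-w_i)\frac{\hat y_i}{y_i}.\tag{10}$$

**Proof.** The Newton equations for the $i$-th pair of bilinear functions are
$$w_i\hat x_i+x_i(\hat w_i-w_i)=0,\qquad(1-w_i)\hat y_i-y_i(\hat w_i-w_i)=0.$$
This is (10). Replace the second equation by $y_i$ times the first plus $x_i$ times the second, and divide by $w_iy_i+(1-w_i)x_i$. This gives (9). The same row operations transform $F'(z)$, up to a permutation, into a block triangular matrix with diagonal blocks $J(u,t)$ and $\operatorname{diag}(x)$. $\square$

For problem (2), the linear system (9) has the same size and sparsity as the Newton system for (3). The difference is that (9) places $(\hat x_i,\hat y_i)$ on a line *through the origin*, so a degenerate pair causes no linearization error. For (3), the line is $y_i\hat x_i+x_i\hat y_i=x_iy_i$.

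Still, $F'$ is singular at a degenerate solution, where the column of $w_i$ vanishes. One could enforce nonsingularity by adding the equation $w_i(1-w_i)=0$, but this creates stationary points that are not solutions. The next result shows that every smooth reformulation faces this alternative, even for $n=1$ and $G(x)=x$.

**Proposition 2.3** *Let $B\subseteq\mathbb R^{2+r}$, $r\ge0$, be a closed box, and let $\Psi$ be a vector function that is continuously differentiable near $B$. Suppose that projecting the zeros of $\Psi$ in $B$ onto their first two components gives exactly the set $\{(x,y)\ge0\mid xy=0\}$. Define $H(x,y,w):=(x-y,\Psi(x,y,w))$. Assume that $h:=\frac12\|H\|^2$ has bounded level sets on $B$ and that all its stationary points on $B$ are zeros of $H$. Then, at each zero $z^*\in B$ of $H$, the tangent cone of $B$ contains a vector $d\ne0$ with $H'(z^*)d=0$.*

**Proof.** If there is no such $d$, there exists $C>0$ with
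$$\|z-z^*\|\le C\|H(z)\|\qquad\text{for all }z\in B\text{ near }z^*.\tag{11}$$

We first show, by a mountain pass argument, that $z^*$ is the only zero of $H$ in $B$. Suppose that $z^{**}$ is another one. Let $K_\lambda$ be the connected component of $z^*$ in $\{z\in B\mid h(z)\le\lambda\}$, and put $\bar\lambda:=\inf\{\lambda\mid z^{**}\in K_\lambda\}<\infty$. The nested intersection $K:=\bigcap_{\lambda>\bar\lambda}K_\lambda$ is compact and connected, contains both zeros, and satisfies $h\le\bar\lambda$ on $K$. Since $z^*$ is an isolated zero by (11), we have $\bar\lambda>0$.

The mapping $g(z):=P_B(z-\nabla h(z))-z$ is continuous, satisfies $\nabla h(z)^Tg(z)\le-\|g(z)\|^2$ on $B$, and vanishes there exactly at the zeros of $H$. In particular, $\|g\|$ is bounded away from zero on $\{z\in K\mid h(z)\ge\bar\lambda/2\}$. For small $\tau>0$, we therefore have $h(z+\tau g(z))<\bar\lambda$ for all $z\in K$. The points $z+\tau g(z)$, $z\in K$, form a compact connected subset of $B$ containing both zeros. This contradicts the definition of $\bar\lambda$.

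Now choose zeros $z'_\tau,z''_\tau\in B$ of $\Psi$ whose first components are $(\tau,0)$ and $(0,\tau)$. Then $H(z'_\tau)=-H(z''_\tau)=(\tau,0)$. By uniqueness and boundedness of the level sets, both points tend to $z^*$ as $\tau\downarrow0$, and their distance to $z^*$ is $O(\tau)$ by (11). Their midpoint $z_\tau\in B$ thus satisfies $H(z_\tau)=o(\tau)$. But its first components are $(\tau/2,\tau/2)$, while those of $z^*$ are $(0,0)$. This contradicts (11). $\square$

## 3 Global Convergence

This section is restricted to problem (2), so $E(x,y)=G(x)-y$. The sign argument in the following lemma is modelled on the analysis of (3) by Moré [17].

**Lemma 3.1** *(a) If $z\in\operatorname{int}\Omega$ and $G'(x)$ is a $P_0$-matrix, then $F'(z)$ is nonsingular.*

*(b) If $z$ is a stationary point of $f$ on $\Omega$ and $G'(x)$ is a $P$-matrix, then $F(z)=0$.*

**Proof.** Write $M:=G'(x)$.

(a) The matrix $J(u,t)$ is nonsingular if and only if $T+(I-T)M$ is. For $t\in(0,1)^n$, this holds because the sum of a $P_0$-matrix and a positive definite diagonal matrix is nonsingular.

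(b) We have $\partial f/\partial w_i=w_ix_i^2-(1-w_i)y_i^2$. This expression is nonpositive at $w_i=0$ and nonnegative at $w_i=1$, so it vanishes at a stationary point. Hence the numbers $a_i:=w_i^2x_i$ and $b_i:=(1-w_i)^2y_i$ are both positive or both zero. With $r:=G(x)-y$, the other stationarity conditions are
$$[M^Tr]_i+a_i\ge0\ \ (\text{with equality if }x_i>0),\qquad b_i-r_i\ge0\ \ (\text{with equality if }y_i>0).$$
If $a_i,b_i>0$, then $r_i=b_i>0$ and $[M^Tr]_i=-a_i<0$. Otherwise $r_i\le0\le[M^Tr]_i$. Thus $r_i[M^Tr]_i\le0$ for all $i$. Since $M^T$ is a $P$-matrix, it follows that $r=0$. The first case is then impossible, and $F(z)=0$. $\square$

Recall that $G$ is a uniform $P$-function on $\mathbb R^n_+$ if there is a constant $\mu>0$ with
$$\max_i\,(x_i-\tilde x_i)(G_i(x)-G_i(\tilde x))\ge\mu\|x-\tilde x\|^2\qquad\forall x,\tilde x\ge0.\tag{12}$$

**Theorem 3.2** *Let $G$ be a uniform $P$-function on $\mathbb R^n_+$. For every $z^0\in\operatorname{int}\Omega$, Algorithm 2.1 generates a bounded infinite sequence with $F(z^k)\to0$, and $\{x^k\}$ converges to the unique solution of (2).*

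**Proof.** Differentiating (12) at interior points and using continuity, we get $\max_id_i[G'(x)d]_i\ge\mu\|d\|^2$ for all $x\ge0$ and all $d$. Hence $G'(x)$ is a $P$-matrix, and the sequence is infinite by Lemma 3.1 (a).

Boundedness follows as in [7]. Suppose that $\{x^k\}$ is unbounded. Along a subsequence, $x_i^k\to\infty$ for $i$ in a nonempty set $S$, while the other components stay bounded. Since $\{F(z^k)\}$ is bounded, (5) shows that $y_i^k$, and hence $G_i(x^k)$, is bounded for $i\in S$. Let $\tilde x^k$ arise from $x^k$ by setting the components in $S$ to zero. Then (12) gives $\|x^k-\tilde x^k\|^2=O(\|x^k-\tilde x^k\|)$, a contradiction. So $\{x^k\}$, and therefore $\{z^k\}$, is bounded.

We now use [13, Theorem 3.3]: if $f$ is continuously differentiable and $\{F'(z^k)\}$ and $\{D_k\}$ are bounded, then $\liminf\|D_k^{1/2}\nabla f(z^k)\|=0$. (That theorem asks for $D$ to be bounded on all of $\Omega$. Truncating the entries of $D$ at a large constant achieves this without affecting the iterates or its other hypotheses.) Hence some accumulation point is stationary, and it is a zero of $F$ by Lemma 3.1 (b). Monotonicity of $\{f(z^k)\}$ yields $F(z^k)\to0$. Every accumulation point of $\{x^k\}$ therefore solves (2), and (12) allows only one solution. $\square$

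## 4 Local Convergence

We return to the general system (1). Fix a solution $u^*$ and define
$$\alpha:=\{i\mid x_i^*>0\},\qquad\beta:=\{i\mid x_i^*=y_i^*=0\},\qquad\gamma:=\{i\mid y_i^*>0\}.$$
We split $z=(\zeta,w_\beta)$ with $\zeta:=(u,w_\alpha,w_\gamma)$, and let $\zeta^*$ be the point with $u=u^*$, $w_\alpha=0$ and $w_\gamma=(1,\dots,1)$. The solutions of (4) belonging to $u^*$ form the cube
$$Z^*:=\{\zeta^*\}\times[0,1]^\beta,$$
and $e(z):=\|\zeta-\zeta^*\|$ is the distance from $z\in\Omega$ to $Z^*$. We abbreviate $e_k:=e(z^k)$.

For $t\in[0,1]^\beta$, let $J_*(t)$ be the matrix $J(u^*,\cdot)$ evaluated at the extension of $t$ by zeros on $\alpha$ and ones on $\gamma$. We consider three successively weaker assumptions.

**(B1)** $J_*(t)$ is nonsingular for all $t\in[0,1]^\beta$.

**(B2)** $J_*(t)$ is nonsingular for all $t\in(0,1)^\beta$.

**(B3)** $J_*(t)$ is nonsingular for at least one $t\in[0,1]^\beta$.

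The matrices $J_*(t)$ with $t\in\{0,1\}^\beta$ are the *complementary bases* at $u^*$. Since the determinant is affine in each $t_i$, we have
$$\det J_*(t)=\sum_{S\subseteq\beta}a_S\prod_{i\in S}(1-t_i)\prod_{i\in\beta\setminus S}t_i,\tag{13}$$
where the $a_S$ are the determinants of these bases. Consequently, (B1) says that all $a_S$ have the same strict sign. Assumption (B2) says that they are not all zero and no two have opposite signs, and (B3) says that they are not all zero. For problem (2), the $a_S$ are, up to a common sign, the principal minors of $G'(x^*)$ with index sets $\alpha\cup S$. In that case (B1) is Robinson's strong regularity [19].

If $\beta=\emptyset$, each of the three assumptions means that $F'$ is nonsingular at the single point of $Z^*$, and [13, Theorem 4.1] gives local Q-quadratic convergence. From now on we assume that $\beta\ne\emptyset$ and that (B3) holds, and we fix $\bar t$ with $J_*(\bar t)$ nonsingular.

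Our first lemma describes one Newton step with an arbitrary truncation parameter.

**Lemma 4.1** *There are constants $\varepsilon_0>0$ and $C_0\ge1$ with the following property. Let $z\in\operatorname{int}\Omega$, $e:=e(z)$ and $m:=\min_{i\in\beta}x_i$. Suppose that $J_*(t_\beta(z))$ is nonsingular and that some $\kappa\ge\max\{1,\|J_*(t_\beta(z))^{-1}\|\}$ satisfies $\kappa e\le\varepsilon_0$. Then $F'(z)$ is nonsingular. Moreover, with $s:=P_\Omega(\hat z)-z$, any $\delta\in(0,1)$, and $z_+:=z+(1-\delta)s$, we have:*

*(a) $\|\hat\zeta-\zeta^*\|\le C_0\kappa e^2$.*

*(b) $\|\hat\zeta-\zeta^*\|\le C_0\big(e^2+\max_{i\in\beta}(|\hat x_i|+|\hat y_i|)\big)$.*

*(c) $e/2\le\|s\|\le\|\hat z-z\|\le C_0\kappa e^2/m$.*

*(d) $\|\zeta_+-\zeta^*-\delta(\zeta-\zeta^*)\|\le\|\hat\zeta-\zeta^*\|$, $\ x_+\ge\delta x$, and $y_+\ge\delta y$.*

*(e) $\|F(z_+)\|\le\delta\|F(z)\|+C_0\kappa e^2$.*

**Proof.** All constants hidden in $O(\cdot)$ are independent of $z,\kappa,\delta$, and $\varepsilon_0$ is taken sufficiently small. Write $t:=t(z)$. For $i\in\alpha$, we have $w_i,y_i\le e$, while $(1-w_i)x_i$ is bounded away from zero. Hence $t_i=O(e^2)$. Likewise $1-t_i=O(e^2)$ for $i\in\gamma$. Thus $J(u,t)=J_*(t_\beta)+O(e)$, so $J(u,t)$ is nonsingular with $\|J(u,t)^{-1}\|\le2\kappa$. By Lemma 2.2, $F'(z)$ is nonsingular, and
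$$J(u,t)(\hat u-u^*)=\begin{pmatrix}E'(u)(u-u^*)-E(u)\\-Tx^*-(I-T)y^*\end{pmatrix}=O(e^2).\tag{14}$$
Therefore $\|\hat u-u^*\|=O(\kappa e^2)$, and in particular $\|\hat u-u\|\le2e$. Now (10) gives
$$\hat w_i=w_i\frac{x_i-\hat x_i}{x_i}=O(e^2)\quad(i\in\alpha),\qquad1-\hat w_i=(1-w_i)\frac{y_i-\hat y_i}{y_i}=O(e^2)\quad(i\in\gamma).\tag{15}$$
This proves (a).

To obtain (b), replace $t_\beta$ by $\bar t$ in the matrix in (14). The new matrix equals $J_*(\bar t)+O(e)$ and has a bounded inverse. Its product with $\hat u-u^*$ differs from (14) only in the rows belonging to $\beta$, where it equals $\bar t_i\hat x_i+(1-\bar t_i)\hat y_i$. Together with (15), this yields (b).

The projection acts componentwise and is nonexpansive, so the $\zeta$-part of $P_\Omega(\hat z)$ lies within distance $\|\hat\zeta-\zeta^*\|\le e/2$ of $\zeta^*$. This gives $\|s\|\ge e/2$. It also gives (d), because $z_+=\delta z+(1-\delta)P_\Omega(\hat z)$. For $i\in\beta$, (10) and (a) show that
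$$x_i|\hat w_i-w_i|\le|\hat x_i|=O(\kappa e^2),\qquad y_i|\hat w_i-w_i|\le|\hat y_i|=O(\kappa e^2).\tag{16}$$
Hence $\|s\|\le\|\hat z-z\|\le\frac32e+O(\kappa e^2/m)$, and (c) follows from $m\le e$.

Finally, let $F_j$ be a component of $E$ or one of the bilinear functions with $i\notin\beta$. It depends on $\zeta$ only and vanishes at $\zeta^*$. Taylor expansion at $\zeta^*$, (a) and (d) give $F_j(z_+)=\delta F_j(z)+O(\kappa e^2)$. For $i\in\beta$, we have $x_{+,i}=\delta x_i+O(\kappa e^2)$ and $|w_{+,i}-w_i|\le|\hat w_i-w_i|$. So (16) implies
$$w_{+,i}x_{+,i}=\delta w_{+,i}x_i+O(\kappa e^2)=\delta w_ix_i+O(\kappa e^2).$$
The function $(1-w_i)y_i$ is treated in the same way, which proves (e). $\square$

To verify the test (7), we need error bounds.

**Lemma 4.2** *After decreasing $\varepsilon_0$ and increasing $C_0$, the following holds for all $z\in\Omega$ with $e(z)\le\varepsilon_0$:*

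*(a) If all complementary bases are nonsingular, then $e(z)\le C_0\|F(z)\|$.*

*(b) If $w_\beta\in[\omega,1-\omega]^\beta$ with $\omega>0$, then $\omega\,e(z)\le C_0\|F(z)\|$.*

**Proof.** Let $e:=e(z)$ be small. For $i\in\alpha$, the factors $x_i$ and $1-w_i$ are bounded away from zero, so $w_i$ and $y_i$ are $O(\|F(z)\|)$. The same holds for $1-w_i$ and $x_i$ with $i\in\gamma$. The vector $J_*(t)(u-u^*)$ consists of $E'(u^*)(u-u^*)=E(u)+O(e^2)$, of $y_\alpha$ and $x_\gamma$, and of the numbers $t_ix_i+(1-t_i)y_i$, $i\in\beta$. For each fixed $t$ with $J_*(t)$ nonsingular, we may absorb the term $O(e^2)$ and get
$$e=O\Big(\|F(z)\|+\sum_{i\in\beta}\big(t_ix_i+(1-t_i)y_i\big)\Big).$$
For (a), choose $t\in\{0,1\}^\beta$ such that the summands equal $\min\{x_i,y_i\}$, and use (5). For (b), take $t=\bar t$ and note that $x_i,y_i\le\|F(z)\|/\omega$ for $i\in\beta$. $\square$

We say that $\{z^k\}$ converges to $z^\infty$ *with order two* if there are $q\in(0,1)$ and $\nu\ge0$ such that $r_k:=\|z^k-z^\infty\|$ satisfies
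$$r_k\le q^{2^k}\qquad\text{and}\qquad r_{k+1}\le r_k^2\,|\log r_k|^\nu\tag{17}$$
for all large $k$. The next lemma shows that geometrically growing constants do not destroy this property.

**Lemma 4.3** *Let $\{z^k\}\subseteq\operatorname{int}\Omega$ satisfy $e_{k+1}/e_k\to0$. Suppose that there is a constant $K>1$ with $e_{k+1}\le K^ke_k^2$ and $\|z^{k+1}-z^k\|\le K^ke_k$ for all large $k$. Then $\{z^k\}$ converges with order two to a point of $Z^*$.*

**Proof.** The numbers $\pi_k:=K^{k+1}e_k$ tend to zero and eventually satisfy $\pi_{k+1}\le\pi_k^2$. Hence $\{z^k\}$ converges to some $z^\infty\in Z^*$, and $e_k\le r_k\le\sum_{j\ge k}\pi_j\le2\pi_k$ for large $k$. This gives the first inequality in (17) for a suitable $q$, and thus $|\log r_k|\ge2^k|\log q|$. Since $r_{k+1}\le2\pi_k^2\le2K^{2k+2}r_k^2$, the second one holds for any $\nu>2\log_2K$. $\square$

We can now prove the first main result. The difficulty is that $w_\beta$ may move by a large amount even when $e_k$ is tiny, in which case (6) permits only a linear decrease. The proof shows that this movement dies out.

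**Theorem 4.4** *Suppose that (B1) holds and that $\sigma+\eta>1$. Then there is an $\varepsilon>0$ with the following property. If some iterate of Algorithm 2.1 satisfies $e_k\le\varepsilon$, then the Newton step is accepted in this and all later iterations, and the entire sequence converges with order two to a point of $Z^*$.*

**Proof.** By (B1) and compactness, one constant $\kappa\ge1$ bounds all $\|J_*(t)^{-1}\|$. Put $C_1:=C_0\kappa$ and choose $\varepsilon\le\min\{\varepsilon_0/\kappa,1-\sigma\}$ with
$$C_1\varepsilon\le\sigma/2\qquad\text{and}\qquad1-\sigma+C_0C_1\varepsilon\le\eta.$$
Let $e_k\le\varepsilon$. Lemma 4.1 (c) gives $e_k/2\le\delta_k\le1-\sigma$. By Lemmas 4.1 (e) and 4.2 (a),
$$\|F(z_+^k)\|\le(1-\sigma+C_0C_1e_k)\|F(z^k)\|\le\eta\|F(z^k)\|,$$
so the step is accepted. With $m_k:=\min_{i\in\beta}x_i^k$, Lemma 4.1 (a), (d) yields
$$e_{k+1}\le(\delta_k+C_1e_k)e_k\le(1-\sigma/2)e_k,\qquad m_{k+1}\ge\delta_km_k.\tag{18}$$
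By induction, all this holds in every later iteration, and $e_k\to0$.

Define $\lambda_k:=e_k/m_k\ge1$. From (18) and $\delta_k\ge e_k/2$, we obtain
$$\lambda_{k+1}\le(1+C_1e_k/\delta_k)\lambda_k\le(1+2C_1)\lambda_k\tag{19}$$
and
$$\lambda_{k+1}e_{k+1}\le\frac{(\delta_k+C_1e_k)^2}{\delta_k}\,\lambda_ke_k\le\big(1-\sigma+2C_1(1+C_1)e_k\big)\lambda_ke_k.$$
Hence $\lambda_ke_k\to0$. On the other hand, Lemma 4.1 (c) and (18) give
$$\delta_k\le\|s^k\|\le C_1\lambda_ke_k,\qquad e_{k+1}\le2C_1\lambda_ke_k^2.$$
So $e_{k+1}/e_k\to0$. Since $\lambda_k$ grows at most geometrically by (19), Lemma 4.3 completes the proof. $\square$

The values $\sigma=0.995$ and $\eta=0.9$ used in [13] satisfy $\sigma+\eta>1$. A $P$-matrix $G'(x^*)$ implies (B1), so Theorems 3.2 and 4.4 have the following consequence.

**Corollary 4.5** *Let $G$ be a uniform $P$-function on $\mathbb R^n_+$, and let $\sigma+\eta>1$. Then Algorithm 2.1 converges with order two to a solution of (4) from every $z^0\in\operatorname{int}\Omega$, whether or not the solution of (2) is degenerate.*

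**Remark 4.6** (a) The choice $w_i^0:=y_i^0/(x_i^0+y_i^0)$ gives $e_0=O(\|u^0-u^*\|)$. Hence Theorem 4.4 requires no knowledge of $\alpha,\beta,\gamma$.

(b) If (6) is replaced by $\delta_k:=\min\{1-\sigma,\|F(z^k)\|\}$, then $\delta_k=O(e_k)$. Under (B1), Lemmas 4.1 and 4.2 (a) then show directly that, near $Z^*$, the Newton step is accepted and both $e_k$ and $\|F(z^k)\|$ tend to zero Q-quadratically.

Under the weaker assumptions, some starting points have to be excluded. For small $r$, the set $\Omega_r:=\{z\in\operatorname{int}\Omega\mid e(z)<r\}$ consists of the points $z=(\zeta^*+ed,w_\beta)$, where $0<e<r$, $d$ is a unit vector in a fixed open cone, and $w_\beta\in(0,1)^\beta$. We call $(d,w_\beta)$ the *direction* of $z$. Both $t_\beta(z)$ and
$$\chi(z):=\min_{i\in\beta}\,\min\Big\{w_i,\,1-w_i,\,\frac{x_i}{e(z)},\,\frac{y_i}{e(z)}\Big\}\in\big(0,\tfrac12\big]$$
depend on the direction only.

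A measurable set has *density one* at $Z^*$ if the proportion of the volume of $\Omega_r$ that it occupies tends to one as $r\downarrow0$. By dominated convergence, this holds if the set contains, for almost every direction, all points with this direction and sufficiently small $e$. Sets of this type go back to the starlike domains of Griewank [11].

Under (B2), the matrices $J_*(t)^{-1}$ may blow up at the boundary of the cube. The key observation is that $\delta_k$ in (6) includes the change of $w_\beta$. By (10), this prevents $t_\beta(z^k)$ from approaching the boundary faster than geometrically.

**Theorem 4.7** *Suppose that (B2) holds. Then there is a constant $c>0$ such that, for every $z^0\in\operatorname{int}\Omega$ with*
$$e(z^0)\le c\,\chi(z^0)^{4|\beta|+6},\tag{20}$$
*Algorithm 2.1 accepts all Newton steps and converges with order two to a point of $Z^*$. The points satisfying (20) have density one at $Z^*$.*

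**Proof.** The last statement follows from the preceding discussion. By (8), we have $t_i(z)\ge\chi(z)^2$ and $1-t_i(z)\ge\chi(z)^2$ for $i\in\beta$. Under (B2), there is no cancellation in (13), so $|\det J_*(t_\beta(z))|\ge\chi(z)^{2|\beta|}\max_S|a_S|$. By Cramer's rule, there is a constant $C_1\ge1$ such that
$$\kappa(z):=C_1\chi(z)^{-2|\beta|}\ge\max\{1,\|J_*(t_\beta(z))^{-1}\|\}.$$
Put $\chi_k:=\chi(z^k)$ and
$$\Lambda:=\max\Big\{7C_0C_1,\ \frac{3C_0}{\eta},\ \frac1{\varepsilon_0},\ \frac1{1-\sigma}\Big\},\qquad L:=\frac{\Lambda}{\chi_0},\qquad N:=2|\beta|+3,\qquad c:=\tfrac12\Lambda^{-2N}.$$
We show by induction that the first $k$ Newton steps are accepted and that
$$\chi_k\ge L^{-(k+1)},\qquad\|w_\beta^k-w_\beta^0\|\le(1-2^{-k})\frac{\chi_0}2,\qquad\pi_k:=L^{N(k+2)}e_k\le2^{-2^k}.\tag{21}$$
For $k=0$, this follows from (20). Assume that (21) holds for some $k$. Then $w_\beta^k\in[\chi_0/2,1-\chi_0/2]^\beta$, and
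$$h_k:=\frac{C_0\kappa(z^k)e_k}{\chi_k}\le L^{(N-1)(k+1)}e_k\le\frac{\pi_k}{L}\le2^{-(k+1)}\frac{\chi_0}{\Lambda}.\tag{22}$$
In particular, $h_k\le\min\{\varepsilon_0,1-\sigma,\chi_0/2\}$, so Lemma 4.1 applies. Since $\min_{i\in\beta}x_i^k\ge\chi_ke_k$, its part (c) gives $\|s^k\|\le\|\hat z^k-z^k\|\le h_k$. Consequently, $\hat w^k_\beta\in[0,1]^\beta$ is not changed by the projection, and
$$\max\big\{e_k/2,\ \|\hat w_\beta^k-w_\beta^k\|\big\}\le\|s^k\|=\delta_k\le h_k.\tag{23}$$
By Lemmas 4.1 (e) and 4.2 (b),
$$\|F(z^k_+)\|\le\Big(1+\frac{2C_0}{\chi_0}\Big)h_k\|F(z^k)\|\le\frac{3C_0}{\Lambda}\|F(z^k)\|\le\eta\|F(z^k)\|.$$
Hence the step is accepted.

From (10) and (23), we get $|\hat x_i^k|,|\hat y_i^k|\le2\delta_ke_k/\chi_0$ for $i\in\beta$. We insert this into Lemma 4.1 (b), which does not involve $\kappa$. Using also part (d), we obtain
$$e_{k+1}\le\delta_ke_k+C_0\Big(2+\frac4{\chi_0}\Big)\delta_ke_k\le L\delta_ke_k.\tag{24}$$
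Since $x^{k+1}\ge\delta_kx^k$ and $y^{k+1}\ge\delta_ky^k$, the quotients $x_i^{k+1}/e_{k+1}$ and $y_i^{k+1}/e_{k+1}$, $i\in\beta$, are at least $\chi_k/L$. By (22) and (23), $w_\beta$ moves by at most $2^{-(k+1)}\chi_0/2$. As $\chi_0/2\ge1/L$, this proves the first two inequalities of (21) for $k+1$. Finally, (22)–(24) give
$$e_{k+1}\le Lh_ke_k\le L^{N(k+1)}e_k^2,\tag{25}$$
so $\pi_{k+1}\le\pi_k^2$. The induction is complete.

By (22), (23) and (25), the hypotheses of Lemma 4.3 are satisfied. $\square$

Under (B3), singular matrices may occur inside the cube, and $t_\beta(z^k)$ must be kept almost constant. A slightly stronger truncation achieves this.

**Theorem 4.8** *Suppose that (B3) holds, and replace (6) by*
$$\delta_k:=\min\big\{1-\sigma,\ \|s^k\|\big(1+\big|\log\|s^k\|\big|\big)\big\}.\tag{26}$$
*Then there is an open set of density one at $Z^*$ from which Algorithm 2.1 accepts all Newton steps and converges with order two to a point of $Z^*$.*

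**Proof.** The polynomial (13) is not identically zero, and for fixed $d$ the mapping $w_\beta\mapsto t_\beta$ is a diffeomorphism of $(0,1)^\beta$. Hence $J_*(t_\beta)$ is nonsingular for almost every direction. Fix such a direction $(\bar d,\bar w)$. Choose $r>0$ so small that, on the set $U$ of directions within distance $r$ of it, $\chi$ is bounded away from zero and $J_*(t_\beta)^{-1}$ exists and is bounded. The constants below depend only on $U$ and the data.

Let $z^k$ have its direction $(d^k,w_\beta^k)$ in $U$, and let $e_k$ be sufficiently small. Lemma 4.1 (c) gives $e_k/2\le\|s^k\|=O(e_k)$. Thus $\delta_k$ lies between two positive multiples of $e_k|\log e_k|$. By Lemmas 4.1 (e) and 4.2 (b), we have $\|F(z^k_+)\|\le(\delta_k+O(e_k))\|F(z^k)\|$, so the step is accepted. Lemma 4.1 (a), (d) shows that
$$\zeta^{k+1}-\zeta^*=\delta_ke_k\Big(d^k+O\big(|\log e_k|^{-1}\big)\Big).$$
Therefore, with some constant $C$,
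$$e_k^2\le e_{k+1}\le Ce_k^2|\log e_k|\le e_k^{3/2},\qquad\|(d^{k+1},w_\beta^{k+1})-(d^k,w_\beta^k)\|\le\frac{C}{|\log e_k|}.\tag{27}$$

As long as the directions stay in $U$, we have $|\log e_k|\ge(3/2)^k|\log e_0|$, and their total movement is at most $3C/|\log e_0|$. Suppose that the initial direction is within distance $r/2$ of $(\bar d,\bar w)$ and that $e_0$ is small enough. By induction, the directions then never leave $U$, and (27) holds for all $k$. Its first inequality gives $|\log e_k|\le2^k|\log e_0|$, so Lemma 4.3 applies. The union over $(\bar d,\bar w)$ of the open sets of starting points obtained in this way has density one. $\square$

## 5 Examples

The following examples concern problem (2) and are treated analytically.

**1. The problem $G(x)=x$ with $n=1$.** For (4), Lemma 2.2 gives $\hat x=\hat y=0$ and $\hat w=w$. Hence the Newton step yields $e_{k+1}=e_k^2$ as soon as $e_k\le1-\sigma$.

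Now consider any reformulation $x-y=0$, $\varphi(x,y)=0$, $x,y\ge0$ without an auxiliary variable, where $\varphi$ is real analytic and vanishes in $\mathbb R^2_+$ exactly on the two half-axes. Then $\nabla\varphi(0)=0$, so $\tau\mapsto\varphi(\tau,\tau)$ has a zero of finite order $j\ge2$ at the origin. Started at $(\tau,\tau)$ with small $\tau>0$, the Newton steps of (S.2) remain on the diagonal and converge linearly with ratio $1-1/j\ge1/2$. For (3), the ratio is $1/2$. Thus the auxiliary variable cannot be replaced by a better analytic function $\varphi$.

**2. Monotone problems.** Let $M:=G'(x^*)$ be positive semidefinite, and let $M_{\alpha\cup\beta,\alpha}$ have full column rank. The rank condition is called weak regularity in [5]. We claim that (B2) holds.

Let $t\in(0,1)^\beta$. A null vector of $J_*(t)$ has the form $(d,Md)$ with $d_\gamma=0$, $[Md]_\alpha=0$ and $[Md]_i=-t_id_i/(1-t_i)$ for $i\in\beta$. Then
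$$0\le d^TMd=-\sum_{i\in\beta}\frac{t_i}{1-t_i}\,d_i^2.$$
So $d_\beta=0$ and $M_{\alpha\cup\beta,\alpha}d_\alpha=0$, which gives $d=0$.

If $G$ is affine and monotone and (2) is solvable, the solution set is a polyhedron in $\mathbb R^n_+$, see [4], and hence has a vertex. The rank condition holds at every vertex $x^*$. Otherwise there would be a vector $d\ne0$ supported on $\alpha$ with $[Md]_{\alpha\cup\beta}=0$, and $x^*\pm\tau d$ would be solutions for small $\tau$. Theorem 4.7 therefore applies at every degenerate vertex, whether isolated or not.

For instance, $G_1(x)=G_2(x)=x_1+x_2-1$ has the nonisolated degenerate solution $x^*=(1,0)$. The relevant minors are $1$ and $0$, so (B2) holds and (B1) fails. Nonsingular Newton matrices at extreme points are also exploited by Ding et al. [6] for degenerate projection problems, by means of a separate correction step.

**3. The Kojima-Shindo problem.** This is the example from [14] used in [13, Tables 3 and 4]. At its degenerate solution $x^*=(\sqrt6/2,0,0,1/2)$, we have $\alpha=\{1,4\}$ and $\beta=\{3\}$. The submatrix of $G'(x^*)$ with indices $1,3,4$ is
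$$\begin{pmatrix}3\sqrt6&1&3\\3\sqrt6&2&9\\\sqrt6&2&3\end{pmatrix}.$$
The minors belonging to $\alpha$ and $\alpha\cup\beta$ are $6\sqrt6$ and $-24\sqrt6$. Hence (B3) holds and (B2) fails. This solution is covered by Theorem 4.8, which uses the rule (26), but not by our results for the original rule (6).

## 6 Final Remarks

By Proposition 2.3, a smooth reformulation whose merit function has bounded level sets and no spurious stationary points is singular already for the simplest degenerate problem. The system (4) shows that this singularity need not slow down Newton's method. Its Newton equations have no linearization error at degenerate pairs. The box keeps $t(z)$ in the unit cube, and the truncation that was introduced in [13] to maintain strict feasibility makes the auxiliary variables converge.

We have not determined whether the logarithmic factor in (17) can be removed for the rule (6), or whether Theorem 4.8 remains true for that rule. The results are theoretical, and a numerical comparison of (4) with semismooth reformulations has not been carried out.
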